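\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Federated Learning Over TDMA Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Song and Hong for asynchronous federated learning (FL) over a time-division multiple access (TDMA) channel. With $G$ TDMA groups and $K$ training rounds, the theorem bounds the average squared gradient norm by $\mathcal{O}(G^2/\sqrt{K})$. We treat $G$ consecutive rounds as one stochastic gradient step and measure its progress at the outdated models held by the devices. The theorem then follows by summing a single inequality, and the rate improves to $\mathcal{O}(\sqrt{G/K})$ for the same step size. The original statement omits three standard conditions: equally weighted devices, smooth local losses, and a step size that is not too small. We show by examples that it is false if any one of them is left out. Under the original assumptions alone, our proof gives a bound with an additional heterogeneity term, which cannot be removed.
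\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model while the data remain on the devices \cite{mcmahan}. When the devices share a channel by time-division multiple access (TDMA), collecting every local update before changing the model is slow. Song and Hong \cite{song} therefore let $G$ groups of devices take turns, so that some compute while others transmit. Their main result \cite[Theorem 1]{song} states that, despite the outdated updates and heterogeneous data, the average squared gradient norm over $K$ rounds is $\mathcal{O}(G^2/\sqrt{K})$.

The argument in \cite{song} proceeds round by round through four lemmas, the last of which splits a fourfold sum of outdated gradients into three ranges. It also has gaps. Lemma 2 there uses $\|\mathbf{a}+\mathbf{b}\|^2\le\|\mathbf{a}\|^2+\|\mathbf{b}\|^2$, and the heterogeneity term is cancelled by inserting the resulting upper bound into a term whose coefficient is negative for small step sizes.

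Several other analyses of asynchronous stochastic gradient descent (SGD) are available \cite{lian,koloskova22,mishchenko22}. With heterogeneous data, \cite{koloskova22} assigns work at random, while \cite{mishchenko22} allows arbitrary delays and retains a non-vanishing error. General orderings are treated in \cite{koloskova23,islamov}, the latter with delays, by means of virtual iterates that are periodically restarted.

For cyclic orderings, the classical approach regards one pass as an inexact gradient step \cite{bertsekas}. It has been used for shuffling methods \cite{mishchenko20,nguyen} and for cyclic client participation \cite{cho}. The closest work is that of Mahran, Maranjyan, and Richt\'arik \cite{mahran}, who split one cycle of asynchronous SGD into a full gradient, a bias, and a noise term. Their schedule allows unequal worker speeds, and their bound has the same three-term form as ours. However, it assumes uniformly bounded variance and covers only the first iterate of each cycle. The theorem in \cite{song} lets the noise grow with the gradient and averages over all iterates.

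We adopt the cycle viewpoint of these works, together with the usual descent inequality for biased gradients \cite{ajalloeian}, and change where progress is measured. When it is measured at the start of a cycle, the other gradients must be related to that point. The drift of the iterates then appears on both sides of its own bound and needs a separate lemma, as in \cite{mishchenko20,nguyen}, and the inner iterates need a further estimate. We measure it at the \emph{outdated models}, whose gradients also appear in round-by-round analyses such as \cite{lian,mishchenko22}. Under TDMA, these models are exactly the iterates produced by the previous cycle. Hence one quantity is at once the progress of a cycle, the bound on its movement, and the average to be estimated.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem by summing one inequality. The proof needs no drift recursion, virtual iterates, sums over delays, or separate treatment of the first rounds, and it reduces $G^2$ to $\sqrt{G}$.
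\item We identify three conditions missing from the statement in \cite{song} and show that none can be dropped. Two of them are conditions on the losses, and both are also assumed in \cite{koloskova23,islamov,cho,mahran}.
\end{itemize}

Sections \ref{sec:model} and \ref{sec:async} recall the model and the algorithm. Section \ref{sec:conv} gives the convergence result, Section \ref{sec:nec} examines its conditions, and Section \ref{sec:concl} concludes. The two appendices contain the whole proof.

\section{System Model}\label{sec:model}

A server and $N$ devices minimize a global loss $f$ on $\mathbb{R}^m$. Device $n$ has a finite dataset $\mathcal{D}_n$ of size $D_n$. For a differentiable sample loss $l$, the local and global losses are
\begin{align*}
f_n(\w)=\frac{1}{D_n}\sum_{\zeta\in\mathcal{D}_n}l(\w,\zeta),\qquad
f=\frac{\sum_n D_nf_n}{\sum_n D_n}.
\end{align*}
As in \cite{song}, $f$ has a minimizer $\w^*$. We write $\Delta=f(\w_0)-f(\w^*)$, where $\w_0$ is the initial model.

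A local update $\nabla f_n(\w;\mathcal{B})$ is the average of $\nabla l(\w,\zeta)$ over a mini-batch $\mathcal{B}$ of $B$ samples, drawn uniformly from $\mathcal{D}_n$ with or without replacement. Different mini-batches are independent. A local update has mean $\nabla f_n(\w)$. Its second moment is at most that of a single sample, and its variance is at most $1/B$ times that of a single sample. Since the datasets are finite, so are all expectations below.

\section{Asynchronous Federated Learning Over TDMA Channel}\label{sec:async}

Let $N=GS$. In Algorithm 1 of \cite{song}, all devices start from $\w_0$. In round $k$, the set $\mathcal{S}_k$ of the $S$ devices with the oldest models transmits, with ties resolved by index, and these devices receive $\w_{k+1}$. Thus device $n$ belongs to group $\lceil n/S\rceil$, and the groups $1,\dots,G$ transmit cyclically. With step size $\eta$ and the convention $\w_k=\w_0$ for $k<0$,
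\begin{align}
\w_{k+1}=\w_k-\frac{\eta}{S}\sum_{n\in\mathcal{S}_k}\nabla f_n(\w_{k-G+1};\mathcal{B}_{n,k}). \label{eq:round}
\end{align}

We call the rounds $tG,\dots,tG+G-1$ \emph{frame} $t$, and put $\x_t=\w_{tG}$ and $\gamma=G\eta$. In frame $t$, device $n$ sends exactly one local update $\g_{t,n}$, computed at the outdated model
\begin{align}
\y_{t,n}=\w_{(t-1)G+\lceil n/S\rceil}. \label{eq:y}
\end{align}
Adding up \eqref{eq:round} over the frame gives
\begin{align}
\x_{t+1}=\x_t-\gamma\g_t,\qquad \g_t=\frac1N\sum_{n=1}^N\g_{t,n}. \label{eq:frame}
\end{align}

Every $\y_{t,n}$ is determined before frame $t$ begins. Moreover, it differs from $\x_t$ by a part of the updates of frame $t-1$. With $\ell_{-1}=0$, we therefore have
\begin{align}
\|\y_{t,n}-\x_t\|\le\ell_{t-1},\qquad
\ell_t=\frac{\gamma}{N}\sum_{n=1}^N\|\g_{t,n}\|. \label{eq:near}
\end{align}

\section{Convergence Analysis}\label{sec:conv}

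The first three assumptions are those of \cite{song}. They hold for all $n$, $\w$, and $\w'$, with $L,M>0$.

\begin{assumption}\label{as:smooth}
$\|\nabla f(\w)-\nabla f(\w')\|\le L\|\w-\w'\|$.
\end{assumption}

\begin{assumption}\label{as:moment}
For $\zeta$ uniform on $\mathcal{D}_n$,
\begin{align*}
\E\|\nabla l(\w,\zeta)\|^2\le\sigma^2+M\|\nabla f_n(\w)\|^2.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:hetero}
$\|\nabla f(\w)-\nabla f_n(\w)\|\le\Gamma$.
\end{assumption}

The next assumption is not stated in \cite{song}. Proposition \ref{prop:nec} shows that the claimed convergence fails without either part.

\begin{assumption}\label{as:added}
(i) $f=\frac1N\sum_n f_n$, as is the case for the equal dataset sizes used in the experiments of \cite{song}. (ii) Each $\nabla f_n$ is Lipschitz. We write a common Lipschitz constant as $\kappa L$, where $\kappa\ge1$ is arbitrary.
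\end{assumption}

Let $a_t$ be the mean squared gradient norm at the outdated models of frame $t$. By \eqref{eq:y},
\begin{align}
a_t&=\frac1N\sum_{n=1}^N\E\|\nabla f(\y_{t,n})\|^2\nonumber\\
&=\frac1G\sum_{k=(t-1)G+1}^{tG}\E\|\nabla f(\w_k)\|^2. \label{eq:a}
\end{align}
Put $V=\sigma^2+2M\Gamma^2$, $v_t=V+2Ma_t$ for $t\ge0$, and $v_{-1}=0$.

\begin{lemma}\label{lem:descent}
Under Assumptions \ref{as:smooth}--\ref{as:added}, if $0<L\gamma\le1$, then for all $t\ge0$,
\begin{align}
\frac{a_t}{4}\le\frac{\E[f(\x_t)-f(\x_{t+1})]}{\gamma}
+(\kappa L\gamma)^2v_{t-1}+\frac{L\gamma}{2NB}v_t. \label{eq:descent}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lemma}.
\end{IEEEproof}

For a small step size, the multiples of $a_{t-1}$ and $a_t$ on the right of \eqref{eq:descent} are absorbed by the left side after summation. This gives the theorem, in which $\beta$ is the constant of \cite{song}.

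\begin{theorem}\label{thm:main}
Let $N=GS$, let Assumptions \ref{as:smooth}--\ref{as:added} hold, and let
\begin{align*}
0<\eta\le\frac{\beta}{\sqrt{K+1}},\qquad
\beta=\frac{SB}{2LN}\left(\sqrt{1+\frac{8N}{BM}}-1\right).
\end{align*}
For $K\ge K_0=(400+2/M)\kappa^2NB$,
\begin{align}
&\frac{1}{K+1}\sum_{k=0}^K\E\|\nabla f(\w_k)\|^2\nonumber\\
&\quad\le\frac{8\Delta}{\eta(K+1)}
+\frac{16V}{M}\left(\frac{1}{B\sqrt{K+1}}+\frac{2\kappa^2NB}{K+1}\right). \label{eq:main}
\end{align}
In particular, if $\eta=c\beta/\sqrt{K+1}$ for a fixed $c\in(0,1]$, then as $K\to\infty$,
\begin{align}
\frac{1}{K+1}\sum_{k=0}^K\E\|\nabla f(\w_k)\|^2
=\mathcal{O}\left(\sqrt{\frac{G}{K}}\right), \label{eq:rate}
\end{align}
which is $\mathcal{O}(G^2/\sqrt{K})$. The implied constant depends only on $c$, $L$, $\Delta$, $\sigma$, $M$, and $\Gamma$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:theorem}.
\end{IEEEproof}

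\section{Role of the Conditions}\label{sec:nec}

This section compares Theorem \ref{thm:main} with the statement in \cite{song}. Nothing in it is used in the proof.

\subsection{Necessity of the Added Conditions}

In \cite{song}, the rate is asserted under Assumptions \ref{as:smooth}--\ref{as:hetero} and $\eta\le\beta/\sqrt{K+1}$ only. That statement is false.

\begin{proposition}\label{prop:nec}
Under Assumptions \ref{as:smooth}--\ref{as:hetero} and $0<\eta\le\beta/\sqrt{K+1}$, the left side of \eqref{eq:rate} need not tend to zero if any one of the following is dropped and the other two are kept: (a) $\eta$ is of order $1/\sqrt{K}$; (b) Assumption \ref{as:added}(i); (c) Assumption \ref{as:added}(ii).
\end{proposition}
\begin{IEEEproof}
We take $m=1$, $N=2$, and $B=L=1$. All samples of a device have the same loss, so $\sigma=0$ and $M=1$.

(a) Let $S=2$, $f_1=f_2=w^2/2$, $w_0=1$, and $\eta=\beta/(K+1)^2$. Then $f'(w_k)=(1-\eta)^k$ tends to $1$ uniformly in $k\le K$.

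(b) Let $S=2$, $D_1=2$, $D_2=1$, $f_1=(w-1)^2/2$, and $f_2=(w+2)^2/2$. Then $f'(w)=w$ and $\Gamma=2$. At $w_0=-1/2$ the two local updates cancel, so $f'(w_k)^2=1/4$ for all $k$ and $\eta$.

(c) Let $S=D_1=D_2=1$, so that $G=2$ and $\beta=(\sqrt{17}-1)/4<1$. Choose $f$ with $f'(w)=\min\{w+3,1\}$. It is $1$-smooth and has a minimizer. Let $f_1=f+h$ and $f_2=f-h$, where $h(0)=0$ and otherwise
\begin{align*}
h(w)=\frac{w^2}{\pi\beta}\,p\!\left(\frac{\beta}{w}\right),\qquad
p(u)=\sin(2\pi u)\cos^2(\pi u).
\end{align*}
Then $h'(0)=0$. For $w\ne0$ and $u=\beta/w$,
\begin{align*}
h'(w)=\frac{1}{\pi}\left(\frac{2p(u)}{u}-p'(u)\right).
\end{align*}
Since $|p(u)|\le2\pi|u|$ and $|p'|\le3\pi$, Assumption \ref{as:hetero} holds with $\Gamma=7$.

Now take $K+1=j^2$ for any odd $j\ge1$, and $\eta=\beta/j$. We have $(p,p')=(0,2\pi)$ at $-j$ and $(p,p')=(0,0)$ at $-j/2$. Hence $h'(-\eta)=-2$ and $h'(-2\eta)=0$, which gives
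\begin{align*}
f_1'(0)=f_2'(0)=1,\quad f_1'(-\eta)=-1,\quad f_2'(-2\eta)=1.
\end{align*}
From $w_0=0$, the iteration \eqref{eq:round} produces $0,-\eta,-2\eta,-\eta,-2\eta,\dots$. Thus $f'(w_k)=1$ for all $k$, for infinitely many $K$.
\end{IEEEproof}

\subsection{Bound Under the Original Assumptions}

Assumption \ref{as:added} is used only in \eqref{eq:bias} of Appendix \ref{app:lemma}. Without it, Assumptions \ref{as:smooth} and \ref{as:hetero} bound the left side of \eqref{eq:bias} by $\Gamma+L\ell_{t-1}$, whose square is at most $2\Gamma^2+2L^2\ell_{t-1}^2$. So \eqref{eq:descent} holds with $\kappa^2=2$ and an extra $\Gamma^2$ on the right. Consequently, under Assumptions \ref{as:smooth}--\ref{as:hetero} alone, \eqref{eq:main} holds with $\kappa^2=2$ and an extra $16\Gamma^2$. This term is optimal up to a constant factor, since the average in example (b) equals $\Gamma^2/16$.

\subsection{Short Training Horizons}

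The threshold $K_0$ hides no dependence on $G$. If the implied constant may also depend on $S$, $B$, and $\kappa$, then \eqref{eq:rate} holds uniformly over all $G$ and all $K\ge2G$, the range treated in \cite{song}.

For $K\ge K_0$, this follows from \eqref{eq:main}, because $NB/K\le\sqrt{SBG/K}$. For $2G\le K<K_0$, it suffices to bound the average by a constant, because $K_0/G$ does not depend on $G$. Since $\|\y_{t,n}-\w_0\|\le\sum_{s<t}\ell_s$, Minkowski's inequality and \eqref{eq:moments} give
\begin{align*}
\sqrt{v_t}\le\sqrt{v_0}+\theta\sum_{s=0}^{t-1}\sqrt{v_s},\qquad
\theta=\sqrt{2M}\,L\gamma.
\end{align*}
By induction, $v_t\le v_0(1+\theta)^{2t}\le v_0e^{2\theta t}$, where $v_0\le V+4ML\Delta$. By \eqref{eq:b}, $\theta\le2\sqrt{NB/K}$. For $t\le\lceil K/G\rceil\le2K/G$, we then have $\theta t\le4\kappa SB\sqrt{400+2/M}$. These $a_t$ are therefore bounded independently of $G$ and $K$, and by \eqref{eq:a} so is the average.

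\section{Conclusion}\label{sec:concl}

We have proved the convergence theorem of Song and Hong, with three necessary conditions made explicit, from one descent inequality per TDMA frame. The outdated models of a frame are the iterates of the preceding one. Measuring progress at these models handles the delay, the heterogeneity, and the average over all rounds together, and yields the rate $\mathcal{O}(\sqrt{G/K})$.

\appendices

\section{Proof of Lemma \ref{lem:descent}}\label{app:lemma}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Given the frames before $t$, the updates $\g_{t,1},\dots,\g_{t,N}$ are independent, and $\g_t$ has mean $\bmu_t=\frac1N\sum_n\nabla f_n(\y_{t,n})$. By Assumptions \ref{as:moment} and \ref{as:hetero}, a sample gradient at $\w$ has second moment at most $V+2M\|\nabla f(\w)\|^2$. Jensen's inequality and independence give, respectively,
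\begin{align}
\E[\ell_t^2]\le\gamma^2v_t,\qquad
\E\|\g_t-\bmu_t\|^2\le\frac{v_t}{NB}. \label{eq:moments}
\end{align}
Applying $L$-smoothness to the step \eqref{eq:frame}, and then $L\gamma\le1$,
\begin{align}
&\frac{\E[f(\x_{t+1})-f(\x_t)]}{\gamma}\nonumber\\
&\le-\E[\nabla f(\x_t)^\intercal\bmu_t]
+\frac{L\gamma}{2}\left(\E\|\bmu_t\|^2+\frac{v_t}{NB}\right)\nonumber\\
&\le\frac12\E\left[\|\bmu_t-\nabla f(\x_t)\|^2-\|\nabla f(\x_t)\|^2\right]
+\frac{L\gamma v_t}{2NB}. \label{eq:step}
\end{align}
Since $\nabla f(\x_t)=\frac1N\sum_n\nabla f_n(\x_t)$, the distance bound \eqref{eq:near} and Assumptions \ref{as:added} and \ref{as:smooth} imply
\begin{align}
\|\bmu_t-\nabla f(\x_t)\|&\le\kappa L\ell_{t-1}, \label{eq:bias}\\
\|\nabla f(\x_t)\|^2&\ge\tfrac12\|\nabla f(\y_{t,n})\|^2-L^2\ell_{t-1}^2. \label{eq:move}
\end{align}
Average \eqref{eq:move} over $n$ and insert both bounds into \eqref{eq:step}. As $\kappa\ge1$, its right side is at most
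\begin{align*}
-\frac{a_t}{4}+\kappa^2L^2\,\E[\ell_{t-1}^2]+\frac{L\gamma v_t}{2NB}.
\end{align*}
Now $\E[\ell_{t-1}^2]\le\gamma^2v_{t-1}$ gives \eqref{eq:descent}. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

The definition of $\beta$ says that $b=LG\beta>0$ solves
\begin{align}
b^2+Bb=2NB/M. \label{eq:b}
\end{align}
Hence $b^2\le2NB/M$ and $b\le2N/M$. Since $L\gamma\le b/\sqrt{K+1}$ and $K\ge K_0$, we have $L\gamma\le1$, and $\rho=(\kappa L\gamma)^2+L\gamma/(2NB)$ satisfies
\begin{align}
M\rho\le\frac{2\kappa^2NB}{K+1}+\frac{1}{B\sqrt{K+1}}
\le\frac1{200}+\frac1{20}<\frac1{16}. \label{eq:rho}
\end{align}

Let $J=\lceil K/G\rceil+1$ and $A=\sum_{t=0}^{J-1}a_t$. Summing \eqref{eq:descent} over $0\le t<J$ gives
\begin{align*}
\frac A4\le\frac{\Delta}{\gamma}+\rho(JV+2MA)
\le\frac{\Delta}{\gamma}+\rho JV+\frac A8.
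\end{align*}
By \eqref{eq:a} and $GJ\le K+2G\le2(K+1)$, it follows that
\begin{align*}
\sum_{k=0}^K\E\|\nabla f(\w_k)\|^2\le GA
\le\frac{8\Delta}{\eta}+16\rho V(K+1).
\end{align*}
Together with \eqref{eq:rho}, this proves \eqref{eq:main}. Finally, \eqref{eq:b} gives
\begin{align*}
\frac{1}{L\beta}=\frac{M(b+B)}{2SB}
\le\sqrt{\frac{MG}{2SB}}+\frac{M}{2S}\le(1+M)\sqrt{G},
\end{align*}
so substituting $\eta=c\beta/\sqrt{K+1}$ into \eqref{eq:main} yields \eqref{eq:rate}. \hfill\IEEEQED

\begin{thebibliography}{13}

\bibitem{mcmahan}
B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{song}
J. Song and J.-P. Hong, ``Asynchronous federated learning using outdated local updates over TDMA channel,'' arXiv:2411.13861, 2024.

\bibitem{lian}
X. Lian, Y. Huang, Y. Li, and J. Liu, ``Asynchronous parallel stochastic gradient for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2015.

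\bibitem{koloskova22}
A. Koloskova, S. U. Stich, and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{mishchenko22}
K. Mishchenko, F. Bach, M. Even, and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{koloskova23}
A. Koloskova, N. Doikov, S. U. Stich, and M. Jaggi, ``On convergence of incremental gradient for non-convex smooth functions,'' arXiv:2305.19259, 2023.

\bibitem{islamov}
R. Islamov, M. Safaryan, and D. Alistarh, ``AsGrad: A sharp unified analysis of asynchronous-SGD algorithms,'' arXiv:2310.20452, 2023.

\bibitem{bertsekas}
D. P. Bertsekas and J. N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol. 10, no. 3, pp. 627--642, 2000.

\bibitem{mishchenko20}
K. Mishchenko, A. Khaled, and P. Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Proc. NeurIPS}, 2020.

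\bibitem{nguyen}
L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, and M. van Dijk, ``A unified convergence analysis for shuffling-type gradient methods,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.

\bibitem{cho}
Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, ``On the convergence of federated averaging with cyclic client participation,'' arXiv:2302.03109, 2023.

\bibitem{mahran}
A. Mahran, A. Maranjyan, and P. Richt\'arik, ``Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity,'' arXiv:2605.13434, 2026.

\bibitem{ajalloeian}
A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\end{thebibliography}

\end{document}
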